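# MARGE: Minimax-Optimal Intensity-Driven Hypergraph Generation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An intensity-driven model generates a hyperedge by drawing a $K$-dimensional embedding and including each node through a Poisson link. Existing theory for this model bounds one component of the generation error. We determine the whole error. With $n$ nodes, $m$ training hyperedges of expected size at most $s$, and fixed $K$, the minimax total variation distance between a generated and a true hyperedge is $\sqrt{(n+s^{K/2})/m}$, up to logarithmic factors. The node embeddings and the law of the hyperedge embeddings are unknown, and need no separation, conditioning or smoothness. Our main result is that a polynomial-time generator attains this rate whenever the intensities are at most $m^{-\gamma}$ for a fixed $\gamma>0$. This includes hyperedges of bounded size, whose embeddings cannot be estimated consistently. We also show that the link matters: with a sigmoid link and polynomially bounded scores, order $n^{\lfloor K/2\rfloor}s^{\lceil K/2\rceil}$ training hyperedges can be necessary.

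## 1 Introduction

A hypergraph generator observes $m$ hyperedges on $n$ nodes and must produce new hyperedges with the same law. Most possible hyperedges are never observed, so some structure is needed. HYVINT (Hong, Xu, and Yu 2026) supplies it through latent intensities: node $i$ joins a hyperedge with embedding $z\in\mathbb R_+^K$ with probability $1-\exp(-\theta_i^\top z)$. How many hyperedges does faithful generation from this model require, and can an efficient algorithm manage with that many? Earlier work on these questions falls into three groups.

**Embedding-based Hypergraph Models.** DDE (Wu et al. 2025) and HYVINT estimate an embedding for each hyperedge and train a diffusion model on the estimates. DDE uses a sigmoid link, and its analysis passes through the accuracy of the estimated embeddings. Hong, Xu, and Yu split the error into node-side, latent-distribution and diffusion components and give a rate for the first. Li et al. (2026) instead integrate out the hyperedge embeddings. They prove consistency of the global likelihood maximizer when the latent law lies in a finite-dimensional family.

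**Algorithms for Discrete Mixtures.** Mixtures of $k$ binary product distributions can be learned to accuracy $\varepsilon$ in time $(n/\varepsilon)^{O(k^2)}$ (Feldman, O'Donnell, and Servedio 2008; Chen and Moitra 2019). A continuous latent law needs a number of components that grows with $s$ and with the accuracy. Li et al. (2015) learn arbitrary low-dimensional mixing laws in topic models, in transportation distance, from order $n^3$ samples together with documents whose length grows with $1/\varepsilon$. Arora et al. (2017) learn noisy-OR networks, which have the Poisson link, when the latent variables are independent bits.

**Optimal Rates for Gaussian Mixtures.** Doss et al. (2023) found the minimax rate for high-dimensional Gaussian mixtures with a fixed number of bounded means, and He and Cheng (2026) attained it in polynomial time. He and Cheng show that terms quadratic in the residual of a principal subspace are already small enough, and they estimate the linear terms separately. Our algorithm follows the same principle, and this is the closest earlier idea.

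None of these results gives the error of the generated hyperedges. One obstacle is that a small hyperedge says little about its embedding, which is the incidental parameter problem of Neyman and Scott (1948). Suppose that $K=1$, that $\theta_i=1/n$ is known, and that every embedding equals a constant $s$. For large $n$ the sizes are Poisson with variance $s$, and the maximum likelihood embedding of a hyperedge is its size. Resampling these estimates and decoding them gives sizes of variance $2s$, however large $m$ is.

We therefore estimate the marginal law of a hyperedge directly, with a MARginal GEnerator that we call MARGE. It divides the sample space into about $s^{K/2}$ regions and fits a linear model on each. Fitting the regions separately would cost $ns^{K/2}$ samples. MARGE pools them through a low-rank matrix and pays only $n+s^{K/2}$. Our contributions are the following.

- We determine the minimax rate of the total generation error, up to logarithms, at every density (Theorem 3.1).
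- We attain this rate in polynomial time in the sparse regime (Theorem 3.3). The guarantee extends to binary mixed membership models with an arbitrary membership law (Theorem 3.2).
- We prove a polynomial separation in sample complexity between the Poisson and sigmoid links (Theorem 3.4).

## 2 Methodology

### 2.1 Preliminaries

We identify a hyperedge with its incidence vector $X\in\{0,1\}^n$. For $p\in\mathbb C^n$ put $Q_p(x)=\prod_i p_i^{x_i}(1-p_i)^{1-x_i}$. This is a product distribution when $p\in[0,1]^n$. For a complex measure $\mu$, write $\|\mu\|=\sum_x|\mu(x)|$ and $\mu(\psi)=\sum_x\psi(x)\mu(x)$. Let $\mu^{-B}$ be its marginal on the coordinates outside $B$.

The $m\ge3$ training hyperedges are independent draws from
$$P=\int Q_{p(z)}\,d\pi(z).$$
In the intensity model, $p_i(z)=1-e^{-\lambda_i(z)}$ and $\lambda_i(z)=\theta_i^\top z$, with $\theta_i,z\in\mathbb R_+^K$. This is the HYVINT model with its activity factors absorbed into the embeddings. For $1\le s\le n$, let $\mathcal P(s,\bar\lambda)$ be the class of all such $P$ for which
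$$\sum_i p_i(z)\le s\quad\text{and}\quad\max_i\lambda_i(z)\le\bar\lambda\qquad\text{on }\operatorname{supp}\pi .$$

A generator maps the training set to a distribution $\widehat P$. It runs in polynomial time if training and drawing a hyperedge both take time polynomial in $n$ and $m$. We count real arithmetic operations, and treat singular value decomposition and linear programming as polynomial-time routines.

For $p,q\in[0,1]^n$ define
$$d(p,q)=\sum_i d_i(p,q),\qquad d_i(p,q)=(\sqrt{p_i}-\sqrt{q_i})^2+(\sqrt{1-p_i}-\sqrt{1-q_i})^2 .$$
Then $\sqrt d$ is a metric. We design MARGE for the following model, to which the sparse intensity model reduces.

**Condition 2.1.** The variable $z$ lies in the probability simplex of $\mathbb R^D$, and $p(z)=\sum_{k=1}^Dz_kp^{(k)}$ for unknown $p^{(k)}\in[0,1]^n$. The set $\{p(z):z\in\operatorname{supp}\pi\}$ is covered by $N$ balls of $\sqrt d$-radius one.

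Constants $C,c_0>0$ depend only on the fixed parameters $D,K,\gamma$. Put
$$L=\log m,\qquad \epsilon=\sqrt{(n+N)/m},\qquad \tau=m^{-10}.$$
We write $a\lesssim b$, or $a=\widetilde O(b)$, if $a\le CL^Cb$. Our target is error $\widetilde O(\epsilon)$, so we may assume that $m$ is large and that $\epsilon\le L^{-C}$ for a large constant $C$.

A quantity is *negligible* if it is at most $m^Ce^{-c_0L^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We split the sample into $O(L)$ batches of size $m'\asymp m/L$. Each empirical mean $\widehat{\mathbb E}$ uses a batch that no earlier step has used.

We need three routines. The first locates a hyperedge in a *dictionary*, meaning a set $\mathcal Q\subset[0,1]^n$ of polynomial size. Put $h(z)=\min_{q\in\mathcal Q}d(p(z),q)$. Let $\widehat q_S\in\mathcal Q$ be the $\rho$-estimator of Baraud and Birgé (2018), computed from the coordinates $X_S$ of a single hyperedge. A *random split* is a uniformly random $A\subset[n]$ together with its complement $A'$.

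**Lemma 2.2.** W.o.p. over a random split, the following holds for every $z$ and every $p'\in[0,1]^n$ with $d(p',p(z))\le4$. If $X\sim Q_{p'}$, then w.o.p.
$$d(p(z),\widehat q_S)\le C_0\,(h(z)+L^2)\qquad\text{for }S\in\{A,A',[n]\}.$$

The second routine is due to Awerbuch and Kleinberg (2008). Given a linear optimization oracle for a compact set in $\mathbb R^r$, it finds a *spanner* in polynomial time. A spanner is a list of at most $r$ points of the set such that every point of the set is a combination of them with coefficients in $[-2,2]$.

The third routine finds test functions. Call a real measure $\mu$ *explicit* if we can evaluate it and $|\mu|\le m^C\nu$ for a distribution $\nu$ that we can evaluate and sample, all in polynomial time. Importance sampling then gives integrals of bounded functions against $\mu$ to within $\tau$, w.o.p.

**Lemma 2.3.** Given $r\lesssim1$ explicit measures $\mu_1,\dots,\mu_r$, one can compute in polynomial time *probes* $\psi_1,\dots,\psi_r$ with values in $[-1,1]$. They vanish wherever all $\mu_j$ vanish, and w.o.p. every $\mu_a=\sum_ja_j\mu_j$ satisfies
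$$\|\mu_a\|\le2r\max_l|\mu_a(\psi_l)|+\tau\|a\|_1 .$$

All proofs are in the Supplementary Material that follows the references.

### 2.2 The Framework of MARGE

MARGE has three stages, listed in Algorithm 1. The first builds a dictionary that locates almost every $p(z)$ to within constant distance. The second uses the dictionary to divide the sample space into regions and builds a small linear model on each. The third fits these models and samples from the result.

**Algorithm 1: MARGE for hypergraph generation**

**Input:** $m$ hyperedges and the constant $D$.

*Stage 1: Learn a dictionary*

1. Start from $\mathcal Q=\{(\frac12,\dots,\frac12)\}$ and apply the update of Section 2.3 for $\lceil3L\rceil$ rounds.

*Stage 2: Build local linear models*

2. Draw a new random split and partition $\mathcal Q$ into cells.
3. For each candidate of Section 2.4, compute the pooled subspaces $U_B$ and the models $\mathcal S_{cc'}$.

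*Stage 3: Fit and sample*

4. On each region, fit every candidate model and select one fit.
5. Add the selected fits and normalize the positive part.

**Output:** A sampler for the resulting distribution $\widehat P$.

**Remark 2.4.** No stage recovers the embeddings or $\pi$, which need not be identifiable. The output is a distribution on hyperedges and need not belong to the model class.

### 2.3 Reweighted Sketches and the Dictionary

The variance of an incidence depends on both the node and the hyperedge, so no single weighting of the nodes suits all the data. We use the current dictionary to select hyperedges with comparable variances. Write $p^\pm=(p,1-p)\in\mathbb R^{2n}$ and
$$\Delta_\kappa(p,v)=\sum_{j=1}^{2n}\Big[(p_j^\pm-\kappa v_j^\pm)_++(v_j^\pm-\kappa p_j^\pm)_+\Big].$$
This is the mass by which $p$ and $v$ fail to agree within a factor $\kappa$.

Fix a dictionary, a random split, a center $v\in\mathcal Q$ and a level $t$ with $L^2\le t\lesssim n$. When working with $v$, exchange the symbols $0$ and $1$ in some coordinates so that all $v_i\le1/2$. This preserves Condition 2.1, $d$ and $\Delta_\kappa$, and we undo it in every output. For a large constant $C_1$, define an event depending only on $X_A$, and weights for $i\in A'$:
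$$F=\Big\{\Delta_{16}(\widehat q_A,v)\le C_1t,\ \ \sum_{i\in A}\frac{X_i}{v_i+t/n}\le C_1n\Big\},\qquad w_i=v_i+\frac tn+2\widehat{\mathbb E}[1_FX_i].$$
Exchanging $A$ and $A'$ defines an event $F'$ and the weights on $A$. Orthogonality and singular vectors refer to the norm $\|u\|_w^2=\sum_i|u_i|^2/w_i$. That is, they are computed in the coordinates $u_i/\sqrt{w_i}$.

Let $\widehat S=\widehat{\mathbb E}[1_FX_{A'}X_{A'}^\top]$. Consider any partition of $A'$ into at most $4D+1$ intervals. For each interval $I$, take the top $D$ left singular vectors of the off-diagonal block $\widehat S_{I,A'\setminus I}$, or all of $\mathbb R^I$ if $|I|\le D$. Do the same with the halves exchanged, and let $V\subset\mathbb R^n$ be the direct sum of these spaces. The use of off-diagonal blocks follows Chaudhuri and Rao (2008).

The *sketch at $(v,t)$* is the list of the $n^{O(D)}$ subspaces $V$ obtained from all choices of partitions. Each has dimension $O(D^2)$. Put
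$$H=\mathbb E\,h(Z),\qquad\mathcal Z(v,t)=\{z:h(z)\le t,\ \Delta_8(p(z),v)\le t\}.$$

**Proposition 2.5.** W.o.p. the sketch has the following properties, also with the halves exchanged.

1. For $z\in\mathcal Z(v,t)$, the event $F$ holds w.o.p. under $Q_{p(z)}$. Moreover $w_i\le Cp_i(z)(1-p_i(z))+o_i(z)$, where $o_i(z)\ge0$ and $\sum_io_i(z)\le C(t+H)$.
2. $\mathbb E[1_FX_i]\le w_i$ for $i\in A'$. W.o.p. under the model, both $1_F\|X_{A'}\|_w^2$ and $1_F\|p_{A'}(Z)\|_w^2$ are at most $Cn$.
3. For some $V$ in the list, the component $\delta(z)$ of $p(z)$ orthogonal to $V$ satisfies
$$\mathbb E\big[1_F\|\delta_{A'}(Z)\|_w^2+1_{F'}\|\delta_A(Z)\|_w^2\big]\lesssim\epsilon,\qquad\int_{\mathcal Z(v,t)}\|\delta\|_w^2\,d\pi\lesssim\epsilon .$$

Let $\operatorname{net}(V)$ be a $\tau$-net of the ball of radius $m$ in $(V,\|\cdot\|_w)$. One *update* draws a new split and takes as centers the points $\widehat q_{[n]}(X)$ for $X$ in a new batch. It computes the sketches at these centers and at all levels $t=2^jL^2\le8nL^2$, $j\ge0$. The new dictionary is the union of all the resulting nets, clipped to $[0,1]^n$. Its size is $m^{O(D^2)}$, whatever the size of the old one.

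**Proposition 2.6.** After $\lceil3L\rceil$ updates, w.o.p. $\mathbb E\,(h(Z)-1)_+\lesssim\epsilon$.

### 2.4 Pooled Local Linear Models

Fix the final dictionary and a new split, and put $R=\sqrt{2C_0}\,L$. Partition $\mathcal Q$ into *cells* of $d$-diameter $O(L^4)$, so that every set of $\sqrt d$-diameter at most $2R+2$ meets $O(L)$ cells. Section M.1 gives the construction. For cells $c,c'$, let $1_c$ be the indicator of $\{\widehat q_A\in c\}$, and define the region
$$\Omega_{cc'}=\{x:\widehat q_A\in c,\ \widehat q_{A'}\in c'\}.$$

A *candidate* is a triple $(v,V,N')$, where $v\in\mathcal Q$, $V$ is in the sketch at $(v,L^5)$, and $N'\in\{1,\dots,m\}$. The following steps are carried out for every candidate, and again with the halves exchanged.

**Anchors.** For each cell $c$ choose $b\in c$. With $0/0=0$, put
$$\Phi_b(u)=\sum_i\frac{|u_i|^2}{b_i(1-b_i)+|u_i|},\qquad \mathcal K_c=\{q\in\operatorname{net}(V):\Phi_b(q-b)\le L^5,\ \|Q_q\|\le e^5\}.$$
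Map each $q\in\mathcal K_c$ to the vector of monomials of degree at most $\ell=\lceil L^6\rceil$ in its coordinates in a basis of $V$. A spanner of these vectors gives *anchors* $q_1,\dots,q_r\in\mathcal K_c$, with $r\lesssim1$. Write
$$\mu_a=1_c\sum_ja_jQ_{q_j},\qquad[a]=\|\mu_a\|+\tau\|a\|_1 .$$

**Blocks.** A *block* is a subset of $A'$ given by a vertex of a fixed balanced binary tree with leaf set $A'$. Compute probes for the measures $1_cQ_{q_j}$, and let $\Psi$ be the matrix of their estimated integrals, with columns indexed by $j$. For each block $B$, do the same for the marginals $(1_cQ_{q_j})^{-B}$. This gives probes $\psi^B_{cl}$, which do not depend on $x_B$, and a matrix $\Psi^B$. The block $B$ *passes* for $c$ if
$$\|\Psi a\|_\infty\le8r\big(\|\Psi^Ba\|_\infty+\tau\|a\|_1\big)\quad\text{for all }a.$$
This is decided by $r$ linear programs. Descend from the root, stopping at passing blocks and at singletons. The result is a partition $\mathcal B_c$ of $A'$.

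Define $\partial_u\mu(x)=\sum_iu_i(2x_i-1)\,\mu^{-i}(x_{-i})$, so that $\partial_uQ_q=\frac{d}{d\zeta}Q_{q+\zeta u}\big|_{\zeta=0}$. A cell *touches* $z$ if it contains a point within $\sqrt d$-distance $R$ of $p(z)$.

**Proposition 2.7.** W.o.p. the following hold for every cell $c$.

1. For $q\in\mathcal K_c$ there are $|a_j|\le2$ with $\|Q_q-\sum_ja_jQ_{q_j}\|\le\tau$.
2. If $c$ touches a point of $\mathcal Z(v,L^5)$, then $\|\partial_u\mu_a\|\lesssim\|u\|_w[a]$ for all $a$ and all $u\in\mathbb R^{A'}$.
3. Only $\widetilde O(1)$ blocks fail to pass, so $|\mathcal B_c|\lesssim1$. If $B$ passes, then $\|\mu_a\|\lesssim\max_l|\mu_a(\psi^B_{cl})|+\tau\|a\|_1$ for all $a$.

Part 2 says that cancellation in a signed mixture survives differentiation. Part 3 says that hiding a block of nodes rarely creates further cancellation.

**Pooling.** Put $\omega_c=\widehat{\mathbb E}1_c+1/N'$. For a block $B$, let $V_B\subset\mathbb R^B$ consist of the restrictions to $B$ of vectors in $V$. Let $X_B^\perp$ be the component of $X_B$ orthogonal to $V_B$. Form a single matrix $\widehat T_B$ whose columns, over all cells $c$ and probes $l$, are
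$$\omega_c^{-1/2}\,\widehat{\mathbb E}\big[1_F\,\psi^B_{cl}(X)\,X_B^\perp\big].$$
Let $U_B$ be spanned by $V_B$ and the top $D$ left singular vectors of $\widehat T_B$. For a singleton put $U_B=\mathbb R^B$.

**Models.** For a pair $(c,c')$, list the measures $Q_{q_j}$ and $\partial_uQ_{q_j}$. Here $q_j$ runs over the anchors of $c$, and $u$ runs over orthonormal bases of the spaces $U_B$ with $B\in\mathcal B_c$. Add the corresponding list for $c'$ with the halves exchanged. Restrict these $\widetilde O(1)$ explicit measures to $\Omega_{cc'}$. Let $\mathcal S_{cc'}$ be the set of their combinations with coefficients in $[-2,2]$.

Call $z\in\operatorname{supp}\pi$ *regular* if $h(z)\le2$. Call a pair $(c,c')$ *relevant* if both cells touch a common regular point.

**Theorem 2.8.** There are $O(L^2N)$ relevant pairs. W.o.p. the other regions have total probability $\widetilde O(\epsilon)$, and
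$$\sum_{(c,c')\text{ relevant}}\ \min_{\text{candidates}}\ \min_{\mu\in\mathcal S_{cc'}}\big\|P1_{\Omega_{cc'}}-\mu\big\|\lesssim\epsilon .$$

### 2.5 Fitting and Sampling

For each pair and candidate, compute probes $\psi_l$ for the measures that generate $\mathcal S_{cc'}$. Minimize $\max_l|\mu(\psi_l)-\widehat{\mathbb E}\psi_l|$ over $\mu\in\mathcal S_{cc'}$ by linear programming. Each region now has a list of fits, to which we add the zero measure.

From this list, select the measure that minimizes $\max_\psi|\mu(\psi)-\widehat{\mathbb E}\psi|$, where $\psi$ ranges over the signs of pairwise differences of listed measures. Ties go to zero. This is minimum distance selection (Devroye and Lugosi 2001).

Let $\widehat\mu$ be the sum of the selected measures. It is explicit, so we can draw from $\widehat\mu_+/\|\widehat\mu_+\|$ by rejection sampling. After polynomially many rejections, the sampler returns the empty set.

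## 3 Theoretical analysis

Define
$$\epsilon_{m,n}^2=\frac{n+s^{K/2}}{m},\qquad L_{m,n}=\log(m+n+\bar\lambda).$$
We first identify the best possible error, without regard to computation.

**Theorem 3.1.** Fix $K$. For all $1\le s\le n$ and $\bar\lambda\ge s/n$,
$$\inf_{\widehat P}\sup_{P\in\mathcal P(s,\bar\lambda)}\mathbb E\,d_{\mathrm{TV}}(P,\widehat P)\ge c_0\min(1,\epsilon_{m,n}),$$
$$\inf_{\widehat P}\sup_{P\in\mathcal P(s,\bar\lambda)}\mathbb E\,d_{\mathrm{KL}}(P\,\|\,\widehat P)\le CL_{m,n}^{2K+1}\epsilon_{m,n}^2 .$$
The lower bound holds even when all intensities lie in $[s/(4n),s/n]$.

By Pinsker's inequality, the bounds match up to logarithms in both losses when $\epsilon_{m,n}\le1$. The term $n$ is the cost of the unknown node embeddings, and $s^{K/2}$ is the cost of the unknown latent law. The rate has no term that diverges for small hyperedges, although their embeddings are the hardest to estimate.

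**Theorem 3.2.** Fix $D$. MARGE runs in polynomial time, and under Condition 2.1 it satisfies
$$\mathbb E\,d_{\mathrm{TV}}(P,\widehat P)\le C(\log m)^C\sqrt{\frac{n+N}{m}} .$$
It does not need to know $N$.

Applying this to the intensity model gives our main result.

**Theorem 3.3.** Fix $K$ and $\gamma>0$, and run MARGE with $D=(K+1)^{\lceil5/\gamma\rceil}$. For every $1\le s\le n$ and $\bar\lambda\le m^{-\gamma}$,
$$\sup_{P\in\mathcal P(s,\bar\lambda)}\mathbb E\,d_{\mathrm{TV}}(P,\widehat P)\le C(\log m)^C\,\epsilon_{m,n}.$$

The sparsity condition holds, for example, when the intensities are $O(s/n)$, $s\le n^{0.99}$, and $m$ is polynomial in $n$. It puts no lower bound on any intensity. The two constraints defining $\mathcal P(s,\bar\lambda)$ may also fail with $\pi$-probability $m^{-2}$, since conditioning on them changes the law of the sample by at most $1/m$. This accommodates Gamma-distributed embeddings.

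Finally, we compare the two links.

**Theorem 3.4.** Fix $K$ and let $2K\le s\le n$. Consider the models $p_i(z)=\operatorname{sigmoid}(a_i+\theta_i^\top z)$ with $\theta_i,z\in\mathbb R^K$, with $\sum_ip_i(z)\le s$, and with scores bounded in absolute value by $Cn^2\log n$. Their minimax total variation error is at least
$$c_0\min\Big(1,\sqrt{n^{\lfloor K/2\rfloor}s^{\lceil K/2\rceil}/m}\Big).$$

For $K=4$ and bounded $s$, constant accuracy thus requires order $n^2$ hyperedges under the sigmoid link. Under the Poisson link, with the same bound on the scores, $\widetilde O(n)$ suffice. The construction uses large scores, so it does not apply under the bounded-embedding assumption of Wu et al. (2025).

## 4 Conclusion

For fixed latent dimension, generating hyperedges to accuracy $\varepsilon$ in the intensity-driven model takes $(n+s^{K/2})/\varepsilon^2$ training hyperedges, up to logarithms. In the sparse regime a polynomial-time algorithm needs no more. The result is theoretical: the exponents of the running time and of the logarithms grow quickly with $K$ and $1/\gamma$, and we have run no experiments. We do not know whether the rate can be attained in polynomial time at constant intensities, or in Kullback–Leibler loss.

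## Supplementary Material: Proofs

### M.1 Basic tools

**Matrices.** Let $W$ be a random matrix of polynomial size with $\|W\|_{\rm op}\le\beta$ and $\|\mathbb EWW^\top\|_{\rm op},\|\mathbb EW^\top W\|_{\rm op}\le\varsigma^2$. The matrix Bernstein inequality (Tropp 2012) gives, w.o.p.,
$$\|\widehat{\mathbb E}W-\mathbb EW\|_{\rm op}\lesssim\varsigma/\sqrt m+\beta/m.\tag{1}$$
All our random variables are polynomially bounded. If a norm bound fails only with negligible probability, we apply concentration after truncation, which changes the mean negligibly.

If $\operatorname{rank}T\le D$ and $\Pi$ projects onto the top $D$ left singular vectors of $\widehat T$, Weyl's inequality gives
$$\|(I-\Pi)T\|_{\rm op}\le2\|\widehat T-T\|_{\rm op}.\tag{2}$$

**Product measures.** The function $\Phi_p$ is convex and increasing in each $|u_i|$, and $\Phi_p(\zeta u)\le\max(1,|\zeta|^2)\Phi_p(u)$. Hence $\Phi_p(u+u')\le2\Phi_p(u)+2\Phi_p(u')$.

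**Lemma M.1.** Let $p,q\in[0,1]^n$ and $u\in\mathbb C^n$.

(a) $\|Q_{p+u}\|\le e^{4\Phi_p(u)}$.

(b) $d(p,q)\le4\Phi_p(q-p)\le Cd(p,q)$.

(c) $\Phi_q(u)\le C(\Phi_p(u)+d(p,q))$.

(d) $|Q_{p+u}|/\|Q_{p+u}\|=Q_{p'}$ for some $p'$ with $d(p,p')\le4\Phi_p(u)$.

*Proof.* It suffices to treat one coordinate. Put $\sigma=p(1-p)$, and note that $\Phi_p(u)\le\min(|u|,|u|^2/\sigma)\le2\Phi_p(u)$.

(a) Let $S=|p+u|+|1-p-u|\ge1$. Then $S\le1+2|u|$, and Cauchy–Schwarz gives $S^2\le1+|u|^2/\sigma$.

(b) Put $u=q-p$. Each of the two terms of $d$ is at most $\min(|u|,u^2/\sigma)$. For the converse, assume by symmetry that $p\le1/2$. Then $(\sqrt p-\sqrt q)^2\ge u^2/(4p+2|u|)\ge\Phi_p(u)/8$.

(c) We have $\sigma\le4q(1-q)+2d$. If $\sigma\le8q(1-q)$, then $\Phi_q\le8\Phi_p$. Otherwise $\sigma\le4d$, and $\Phi_q(u)\le|u|\le\Phi_p(u)+\sigma$.

(d) Here $p'-p=\big((1-p)|p+u|-p|1-p-u|\big)/S$, so $|p'-p|\le|u|$. Apply (b). ∎

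**Boxes.** The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ gives, for $\kappa\ge1$,
$$\Delta_{2\kappa}(q,v)\le2\Delta_\kappa(p,v)+4\kappa\,d(p,q).\tag{3}$$
Partition the simplex into $O(L^D)$ *boxes*, on each of which every $z_k+1/n$ varies by at most a factor two. For $z,z'$ in one box, $p^\pm(z)\le2p^\pm(z')+n^{-1}\sum_kp^{(k)\pm}$. Each $p^{(k)\pm}$ has total mass $n$, so
$$\Delta_2(p(z),p(z'))\le2D.\tag{4}$$
The boxes appear only in the analysis.

**Proof of Lemma 2.2.** Write $d_S=\sum_{i\in S}d_i$. We use the finite-model bound of Baraud and Birgé (2018) for independent observations. If $X\sim Q_{p'}$, then with probability at least $1-e^{-\xi}$,
$$d_S(p',\widehat q_S)\le C\Big(\min_{q\in\mathcal Q}d_S(p',q)+\log|\mathcal Q|+1+\xi\Big).$$
The estimator is computed from $|\mathcal Q|^2$ pairwise statistics. Taking $\xi=L^2$ and using the triangle inequality gives $d_S(p(z),\widehat q_S)\le C(h(z)+L^2)$.

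For a fixed $a\in[0,2]^n$, Chernoff's bound gives, w.o.p. over the split,
$$\sum_ia_i\le3\sum_{i\in A}a_i+L^2,\tag{5}$$
and likewise for $A'$. Apply this to $a_i=d_i(p(z),q)$, for all $q\in\mathcal Q$ and all $z$ in a $\tau$-net of the simplex. By continuity it extends to all $z$, with $2L^2$ in place of $L^2$. This converts the bound on $d_S$ into the stated bound on $d$. ∎

**Proof of Lemma 2.3.** The functions $\operatorname{sign}\mu_a$ form a class of VC dimension $O(r)$. One importance sample of polynomial size therefore estimates all the numbers $\mu_j(\operatorname{sign}\mu_a)$ to within $\tau/(2r+1)$, w.o.p. Let $y(a)\in\mathbb R^r$ be the vector of estimates.

On the finite set of these vectors, $\langle a,\cdot\rangle$ is maximized at $y(a)$. So we can compute a spanner $y(a^1),\dots,y(a^r)$, and we put $\psi_l=\operatorname{sign}\mu_{a^l}$. Then $\langle a,y(a)\rangle\le2\sum_l|\langle a,y(a^l)\rangle|$. Replacing the estimates by the true integrals costs at most $\tau\|a\|_1$. ∎

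**Construction of the cells.** We use ball carving (Awerbuch and Peleg 1990; Linial and Saks 1993) in the metric $\sqrt d$, with $R'=2R+2$. At the start of a phase, every unassigned point is available.

Pick an available point. Take the least $j\ge0$ such that its ball of radius $(j+1)R'$ contains at most twice as many available points as its ball of radius $jR'$. Then $j\le\log_2|\mathcal Q|$. The available points of the smaller ball form a cell, and those of the larger ball become unavailable for this phase. Repeat until no point is available.

Each phase assigns at least half of the remaining points, so there are $O(L)$ phases. Cells from one phase are more than $R'$ apart, and every cell has $\sqrt d$-diameter $O(L^2)$. These are the required properties.

### M.2 Stage 1

**Proof of Proposition 2.5.** *Parts 1 and 2.* Put $S(z)=\sum_ip_i(z)/(v_i+t/n)$, and let $S_A(z)$ be the part of the sum over $A$. The terms of this sum, and of its version with $X_i$ in place of $p_i$, are at most $n/t\le n/L^2$.

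If $z\in\mathcal Z(v,t)$, then $S(z)\le9n$. Bernstein's inequality, Lemma 2.2 and (3) show that $F$ holds w.o.p.

Now let $z$ be arbitrary. Apply (5), uniformly in $z$ as before, to the terms of $(t/n)S(z)$. This gives $S(z)\le3S_A(z)+2n$. If $S_A(z)\ge2C_1n$, then $F$ has negligible probability. Otherwise $\|p(z)\|_w^2\le S(z)\le Cn$, and $\|X\|_w^2\le Cn$ w.o.p. Bernstein's inequality for the empirical weights gives
$$\mathbb E[1_FX_i]\le w_i\le v_i+2t/n+3\,\mathbb E[1_Fp_i(Z)],\qquad i\in A'.$$
This proves part 2.

On $F$, Lemma 2.2 and (3) give $\Delta_{32}(p(Z),v)\le C(t+h(Z))$, except with negligible probability. Hence $w_i\le97v_i+o_i$, with $o_i\ge0$ and $\sum_io_i\le C(t+H)$. For $z\in\mathcal Z(v,t)$, the bound $v_i\le1/2$ gives $v_i\le8\min(p_i(z),1-p_i(z))+o_i'$, with $o_i'\ge0$ and $\sum_io_i'\le t$. This proves part 1.

*Part 3.* Work in $w$-orthonormal coordinates. The matrix whose columns are the batch vectors $1_FX_{A'}/\sqrt{m'}$ can be written $M+\Xi$. Here $M$ is its conditional mean given the latent variables and the coordinates in $A$, so $\operatorname{rank}M\le D$.

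The noise vector $1_F(X_{A'}-p_{A'}(Z))$ has diagonal covariance at most $I$, and squared norm at most $Cn$ w.o.p. By (1), $\Xi\Xi^\top$ is within $\widetilde O(\epsilon)$ of a diagonal matrix.

Let $\Pi$ project onto the row space of $M$. Apply Hoeffding's inequality in Hilbert space (Pinelis 1994) conditionally to $\Xi a$, for each vector $a$ in an orthonormal basis of that space. This gives $\|\Xi\Pi\|_{\rm F}^2\lesssim n/m$. With $\widetilde M=M+\Xi\Pi$, which has rank at most $D$, we have
$$\widehat S=\widetilde M\widetilde M^\top+\Xi\Xi^\top-\Xi\Pi\Xi^\top .$$
Thus every off-diagonal block of $\widehat S$ is within $\widetilde O(\epsilon)$ of the same block of $\widetilde M\widetilde M^\top$.

The leverage scores of the rows of $\widetilde M$ sum to at most $D$. Greedy cutting therefore gives at most $4D+1$ intervals, each of which is a singleton or has total leverage at most $1/2$. A singleton leaves no residual. For any other interval $I$, with $J=A'\setminus I$, we have $\widetilde M_I^\top\widetilde M_I\preceq\widetilde M_J^\top\widetilde M_J$. Let $\Pi_I^\perp$ project away from the space chosen for $I$. By (2),
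$$\|\Pi_I^\perp\widetilde M_I\|_{\rm op}^2\le\|\Pi_I^\perp\widetilde M_I\widetilde M_I^\top\|_{\rm op}\le\|\Pi_I^\perp\widetilde M_I\widetilde M_J^\top\|_{\rm op}\lesssim\epsilon .$$
Summing over the intervals and removing $\Xi\Pi$ gives $\|\Pi_V^\perp M\|_{\rm F}^2\lesssim\epsilon$.

Finally, $y=1_Fp_{A'}(Z)$ lies in a fixed space $V_0$ of dimension at most $D$, and $\|y\|_w^2\le Cn$ w.o.p. Scalar Bernstein on a net of the unit sphere of $V_0$ gives
$$\mathbb Eyy^\top\preceq2MM^\top+\widetilde O(n/m)\,\Pi_{V_0}.$$
Taking the trace against $\Pi_V^\perp$, and repeating the argument for the other half, proves the first bound. The second follows from part 1. ∎

For $z\in\mathcal Z(v,t)$, part 1 implies
$$\Phi_{p(z)}(u)\le C\|u\|_w^2+C\sqrt{t+H}\,\|u\|_w .\tag{6}$$
Indeed, the coordinates with $w_i\le2Cp_i(1-p_i)$ give the first term. The others have $w_i\le2o_i$, and Cauchy–Schwarz bounds their contribution $\sum|u_i|$ by the second term.

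**Proof of Proposition 2.6.** Consider one update, and let $h'$ refer to the new dictionary. Put $G=\mathbb E(h-1)_+$, so that $H\le1+G$. For a box $g$, let $G_g$ be the conditional mean of $(h-1)_+$ on $g$. Since $h'\le2n$, the boxes with $\pi(g)<L^2/m'$ contribute $\widetilde O(n/m)$ to $\mathbb E(h'-1)_+$.

In any other box, at least half of the mass has $(h-1)_+\le2G_g$. W.o.p. the batch contains a hyperedge drawn from such a point $z_g$. Its center $v_g$ satisfies $d(p(z_g),v_g)\le C(L^2+G_g)$. By (3) and (4), every $z\in g$ lies in $\mathcal Z(v_g,t)$ for a level
$$t\le C\big(L^2+(h(z)-1)_++G_g\big).$$

Take $V$ from Proposition 2.5(3) at $(v_g,t)$. The projection of $p(z)$ onto $V$ has norm at most $3\sqrt n$, so it is within $\tau$ of $\operatorname{net}(V)$. Clipping only reduces coordinate errors. Lemma M.1(b), (6) and the arithmetic–geometric mean inequality now give
$$h'(z)\le\tfrac14+CL^3\|\delta(z)\|_w^2+L^{-3}(t+H).$$
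Therefore
$$(h'(z)-1)_+\le CL^3\|\delta(z)\|_w^2+CL^{-3}\big((h(z)-1)_++G_g+G\big).$$
There are $\widetilde O(1)$ pairs $(g,t)$. Integration gives $\mathbb E(h'-1)_+\le G/2+\widetilde O(\epsilon)$, with the same constants in every round. Initially $G\le2n$, so $\lceil3L\rceil$ rounds suffice. ∎

From now on $H\le2$. By (6), for $z\in\mathcal Z(v,L^5)$,
$$\|u\|_w\le2L^{-3}\quad\Longrightarrow\quad\Phi_{p(z)}(u)\le1 .\tag{7}$$

### M.3 Proof of Proposition 2.7

*Part 1.* For $q\in\mathcal K_c$, Lemma M.1(a) bounds the norm of $Q_{b+\zeta(q-b)}$ by $e^{16L^5}$ on $|\zeta|\le2$. By Cauchy's estimate, its Taylor polynomial of degree $\ell$, evaluated at $\zeta=1$, is within $2^{-\ell}e^{16L^5}$ of $Q_q$. This approximation is a polynomial of degree at most $\ell$ in $q$, hence a linear function of the monomial vector. The spanner property gives the claim.

*An inequality for resampling.* Let $S\subset A'$, and let $b'\in[0,1]^n$ satisfy $\Phi_b(b'-b)\le L^5$. For $\zeta\in[0,1]$, consider the Markov kernel $\mathcal R_\zeta$ that replaces each coordinate $i\in S$, independently with probability $\zeta$, by a new Bernoulli$(b_i')$ bit. Let $\mathcal G_{S,b'}$ be its derivative at $\zeta=0$. This operator is a sum over $i\in S$ of single-coordinate operators. We claim that
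$$\|\mathcal G_{S,b'}\mu_a\|\le2\ell^2[a].\tag{8}$$

Since $1_c$ depends only on $x_A$,
$$\mathcal R_\zeta\mu_a=1_c\sum_ja_jQ_{q_j+\zeta1_S(b'-q_j)} .$$
On $[0,1]$ this has norm at most $\|\mu_a\|$, because $\mathcal R_\zeta$ is a Markov kernel. For complex $|\zeta|\le2$, Lemma M.1(a) bounds the right side by $e^{CL^5}\|a\|_1$. Its Taylor polynomial of degree $\ell$ therefore has norm at most $[a]$ on $[0,1]$. Markov's inequality states that $|f'(0)|\le2\ell^2\max_{[0,1]}|f|$ for polynomials of degree at most $\ell$. Applying it against each test function bounded by one gives (8).

*Part 2.* Every real $u$ is a difference of two vectors of no larger norm whose coordinates are nonnegative where $b_i\le1/2$ and nonpositive elsewhere. By linearity we may assume that $u$ has this form and that $\|u\|_w=L^{-3}$.

Since $w_i\le3+L^5$, all $|u_i|\le1/2$, so $b+u\in[0,1]^n$. If $c$ touches $z\in\mathcal Z(v,L^5)$, then (7) and Lemma M.1(c) give $\Phi_b(u)\le CL^4$. Now apply (8) to both terms of
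$$\partial_u=\mathcal G_{A',b+u}-\mathcal G_{A',b}.$$

*Part 3.* Write $\mathcal G_B=\mathcal G_{B,b}$. Blocks at one depth of the tree are disjoint, so (8) gives $\|\sum_B\pm\mathcal G_B\mu_a\|\le4\ell^2[a]$ for every choice of signs. Averaging over the signs, the inequalities of Minkowski and Khintchine give
$$\Big(\sum_B\|\mathcal G_B\mu_a\|^2\Big)^{1/2}\le\sum_x\Big(\sum_B|\mathcal G_B\mu_a(x)|^2\Big)^{1/2}\le4\sqrt2\,\ell^2[a].$$

Take an Auerbach basis $a^1,\dots,a^r$ for the norm $[\cdot]$. Its vectors have norm one, and every $a$ has coefficients bounded by $[a]$. Put $t_0=\log(8n)$. Apply the last display to each $a^l$ at each of the $O(L)$ depths. It shows that all but $\widetilde O(1)$ blocks satisfy $\sum_l\|\mathcal G_B\mu_{a^l}\|\le1/(4t_0)$. For such a block, $\|\mathcal G_B\mu_a\|\le[a]/(4t_0)$ for every $a$.

The operators $e^{t\mathcal G_B}$ are Markov kernels. At $t=t_0$, all of $B$ is resampled except with probability at most $1/8$. Hence
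$$\|\mu_a\|\le\|e^{t_0\mathcal G_B}\mu_a\|+t_0\|\mathcal G_B\mu_a\|\le\|\mu_a^{-B}\|+\tfrac18\|\mu_a\|+\tfrac14[a].$$
It follows that $\|\mu_a\|\le2\|\mu_a^{-B}\|+\tau\|a\|_1$. Lemma 2.3 for the marginals then shows that $B$ passes. Conversely, if $B$ passes, Lemma 2.3 for the full measures gives the stated bound. Every block of $\mathcal B_c$ other than the root has a parent that fails, so $|\mathcal B_c|\lesssim1$. ∎

### M.4 Proof of Theorem 2.8

**Step 1: Choice of candidate.** The cells that touch points from one covering ball all meet a set of $\sqrt d$-diameter at most $2R+2$. So $O(LN)$ cells touch $\operatorname{supp}\pi$, and $O(L^2N)$ pairs are relevant. By Proposition 2.6, $\pi(h>2)\lesssim\epsilon$. Lemma 2.2 then bounds the probability of the other regions.

Fix a box containing a regular point $z_g$, and choose $v\in\mathcal Q$ with $d(p(z_g),v)\le2$. Let $\mathcal C$ be the set of cells that touch a regular point of this box. Every relevant pair lies in $\mathcal C^2$ for one of the $O(L^D)$ boxes. It therefore suffices to bound the sum over $\mathcal C^2$ for one candidate. We use $(v,V,N)$, with $V$ from Proposition 2.5(3).

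Suppose a regular $z$ touches a cell of $\mathcal C$. Then $d(p(z),p(z'))\le CL^4$ for some $z'$ in the box. By (4) and two applications of (3), $z\in\mathcal Z(v,L^5)$. Put $q(z)=p(z)-\delta(z)\in V$ and
$$\mathcal Z_0=\{z\in\mathcal Z(v,L^5)\text{ regular}:\|\delta(z)\|_w\le L^{-3}\},\qquad\mathcal Z_c=\{z\in\mathcal Z_0:c\text{ touches }z\}.$$
Lemma 2.2, Proposition 2.5(3) and Markov's inequality give
$$\Pr\big(Z\notin\mathcal Z_0,\ \widehat q_A\text{ lies in a cell of }\mathcal C\big)\lesssim\epsilon .\tag{9}$$

**Step 2: Expansion.** Let $z\in\mathcal Z_0$, and drop $z$ from the notation. By (7), $\|Q_{p+u}\|\le e^4$ for all complex $u$ with $\|u\|_w\le2L^{-3}$. Cauchy's estimates for $\zeta\mapsto Q_{p-\zeta\delta}$ on $[0,1]$ give
$$\|Q_p-Q_q\|\lesssim\|\delta\|_w,\qquad\|Q_p-Q_q-\partial_\delta Q_q\|\lesssim\|\delta\|_w^2 .\tag{10}$$

By Lemmas M.1(d) and 2.2, each such $|Q_{p+u}|$ gives negligible mass to the event that $\widehat q_A$ or $\widehat q_{A'}$ lies in a cell not touching $z$. By Cauchy's formula on the unit circle, the same holds for $|\partial_{\delta_A}Q_q|$ and $|\partial_{\delta_{A'}}Q_q|$.

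For $z\in\mathcal Z_c$, Lemma M.1 gives $\Phi_b(q-b)\le CL^4$. Also $\|u\|_1\le m\|u\|_w$ for all $u$. Hence the net point nearest to $q$ lies in $\mathcal K_c$, and Proposition 2.7(1) gives
$$Q_{q(z)}=\sum_ja_j(z)Q_{q_j}+O(m\tau),\qquad|a_j(z)|\le2 .\tag{11}$$
Below, errors of order $\tau$ are multiplied by at most $\widetilde O(m^4)$ in total, and we omit them.

**Step 3: One block.** Fix a block $B$, and let $T_B$ be the population version of $\widehat T_B$. Both $1_F$ and $\psi^B_{cl}(X)$ are independent of $X_B$ given $Z$. So $X_B$ may be replaced by $p_B(Z)$ in $T_B$, and $\operatorname{rank}T_B\le D$.

Write $\widehat T_B=\widehat{\mathbb E}[Y\varphi^\top]$, where $Y=1_FX_B^\perp$ and $\varphi=(\omega_c^{-1/2}\psi^B_{cl}(X))_{c,l}$. By Proposition 2.5, $\|Y\|_w^2\le Cn$ w.o.p., and
$$\mathbb EYY^\top\preceq\big(1+\mathbb E[1_F\|\delta_{A'}\|_w^2]\big)I\preceq2I.$$
Probes of different cells have disjoint supports, and $\mathbb E1_c\le2\omega_c$ w.o.p. Thus $\|\varphi\|^2\lesssim N$ and $\|\mathbb E\varphi\varphi^\top\|_{\rm op}\lesssim1$. By (1),
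$$\|\widehat T_B-T_B\|_{\rm op}\lesssim\sqrt{(n+N)/m}+\sqrt{nN}/m\lesssim\epsilon .$$

Let $\eta_B(z)$ be the component of $p_B(z)$ orthogonal to $U_B$. It is linear in $z$, and it is also the component of $\delta_B(z)$ orthogonal to $U_B$. Since $\sum_{c\in\mathcal C}\omega_c\lesssim1$, inequality (2), the rank bound and Cauchy–Schwarz give
$$\sum_{c\in\mathcal C}\sum_l\big\|\mathbb E[1_F\,\psi^B_{cl}(X)\,\eta_B(Z)]\big\|_w\lesssim\epsilon .\tag{12}$$

For a scalar or vector linear function $f$ of $z$, define
$$\nu_c(f)=1_c\int_{\mathcal Z_c}f(z)\,Q_{q(z)}\,d\pi(z),\qquad e_{cB}=\sum_x\|\nu_c(\eta_B)(x)\|_w .$$
We may replace the expectations in (12) by $\nu_c(\eta_B)(\psi^B_{cl})$. Indeed, only $\widetilde O(1)$ probes are nonzero at any $x$, so the replacement has three costs:

- Removing $Z\notin\mathcal Z_0$ costs $\widetilde O(\sqrt\epsilon\cdot\sqrt\epsilon)$, by Cauchy–Schwarz, (9) and Proposition 2.5(3).
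- Removing $1_F$ on $\mathcal Z_0$ is negligible. So is restricting each integral to $\mathcal Z_c$.
- Replacing $Q_p$ by $Q_q$ costs $\widetilde O(\int_{\mathcal Z_0}\|\delta\|_w^2\,d\pi)=\widetilde O(\epsilon)$, by (10).

The range of $\eta_B$ has dimension at most $D$. Apply (11) and Proposition 2.7(3) to each coordinate of $\eta_B$ in an orthonormal basis of its range. This gives
$$\sum_{c\in\mathcal C:\ B\text{ passes for }c}e_{cB}\lesssim\epsilon .\tag{13}$$

**Step 4: All blocks.** Different cells use different partitions, so summing (13) over $B$ could lose a factor $n$. We show that
$$\sum_{c\in\mathcal C}\sum_{B\in\mathcal B_c}e_{cB}\lesssim\epsilon .\tag{14}$$

On scalar linear functions of $z$, consider the seminorm $\|f\|_*=\sum_{c\in\mathcal C}\|\nu_c(f)\|$. Let $f_1,\dots,f_k$, with $k\le D$, represent an Auerbach basis modulo its null space. If $k=0$, all $e_{cB}$ vanish. Otherwise put $\alpha_c=\sum_l\|\nu_c(f_l)\|$, so that $\sum_c\alpha_c\le D$.

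Modulo null functions, write $\eta_B=\sum_lf_l\,u_{Bl}$ with vectors $u_{Bl}$, and put $\Gamma_B=\max_l\|u_{Bl}\|_w$. Then
$$e_{cB}\le\alpha_c\Gamma_B,\qquad\Gamma_B\le\sum_{c\in\mathcal C}e_{cB}.$$
For the second inequality, let $y$ be the unit vector along the longest $u_{Bl}$. The function $\langle y,\eta_B\rangle_w$ has a coefficient equal to $\Gamma_B$, so its seminorm is at least $\Gamma_B$. Its seminorm is also at most $\sum_ce_{cB}$.

Let $\beta_B$ be the sum of $\alpha_c$ over the cells for which $B$ fails. Proposition 2.7(3) gives $\sum_B\beta_B\lesssim1$, and (13) gives $\Gamma_B\le\widetilde O(\epsilon)+\beta_B\Gamma_B$.

Blocks with $\beta_B\le1/2$ thus have $\Gamma_B\lesssim\epsilon$. They contribute at most $\widetilde O(\epsilon)\sum_c\alpha_c|\mathcal B_c|\lesssim\epsilon$ to (14). There are only $\widetilde O(1)$ other blocks. Each contributes $\widetilde O(\epsilon)$ by (13), because a member of $\mathcal B_c$ either passes for $c$ or is a singleton with $\eta_B=0$. This proves (14).

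**Step 5: Assembly.** By (9), (10) and Proposition 2.5(3), the restriction of $P$ to $\bigcup_{(c,c')\in\mathcal C^2}\Omega_{cc'}$ is within $\widetilde O(\epsilon)$ of the restriction of
$$\int_{\mathcal Z_0}\big(Q_q+\partial_{\delta_{A'}}Q_q+\partial_{\delta_A}Q_q\big)\,d\pi .$$
By Step 2, on $\Omega_{cc'}$ we may integrate the first two terms over $\mathcal Z_c$ and the third over $\mathcal Z_{c'}$. Split
$$\delta_{A'}=\sum_{B\in\mathcal B_c}\Pi_{U_B}\delta_B+\sum_{B\in\mathcal B_c}\eta_B .$$

Let $y_1,y_2,\dots$ be an orthonormal basis of the range of $\eta_B$. Each $\partial_{y_l}$ commutes with multiplication by $1_c$. So (11) and Proposition 2.7(2) give
$$\Big\|1_c\int_{\mathcal Z_c}\partial_{\eta_B}Q_q\,d\pi\Big\|=\Big\|\sum_l\partial_{y_l}\nu_c(\langle y_l,\eta_B\rangle_w)\Big\|\lesssim e_{cB}.$$
By (14), deleting all the $\eta_B$ costs $\widetilde O(\epsilon)$ over all the regions together. The same argument applies to $\delta_A$.

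Substitute (11) in what remains. On each $\Omega_{cc'}$ we obtain a combination of the measures that generate $\mathcal S_{cc'}$. Its coefficients are integrals of $a_j(z)$ or $a_j(z)\langle u,\delta_B(z)\rangle_w$, so they lie in $[-2,2]$. ∎

### M.5 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Fix a region $\Omega$ and put $\chi=\sqrt{P(\Omega)/m}+1/m$. Every test function used for $\Omega$ in Stage 3 is supported on $\Omega$ and is independent of the batch on which it is averaged. So $|\widehat{\mathbb E}\psi-P(\psi)|\lesssim\chi$ w.o.p.

For one candidate, let $\mu^*\in\mathcal S_{cc'}$ be nearest to $P1_\Omega$, at distance $e$. The fit and $\mu^*$ differ by at most $2e+\widetilde O(\chi)$ on each probe. By Lemma 2.3, the fit has error $\widetilde O(e+\chi)$. Testing against the sign of the difference between the selected fit and the best fit shows that selection multiplies the best error by at most three and adds $\widetilde O(\chi)$.

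By Cauchy–Schwarz, the sum of $\chi$ over the $O(L^2N)$ relevant pairs is $\widetilde O(\epsilon)$. Theorem 2.8 now bounds the total error on these regions by $\widetilde O(\epsilon)$.

On any region, the zero measure has selection score at most $\widehat{\mathbb E}1_\Omega$, and it is selected if the batch misses $\Omega$. Hence the selected measure has norm at most $3\widehat{\mathbb E}1_\Omega$. The regions that are not relevant have total probability $\widetilde O(\epsilon)$, and w.o.p. total empirical mass $\widetilde O(\epsilon)$.

Thus $\|\widehat\mu-P\|\lesssim\epsilon$ w.o.p. Normalizing the positive part at most doubles this error. On this event $\|\widehat\mu_+\|\ge1/2$, so rejection sampling accepts with inverse polynomial probability, and the cap on the number of trials has negligible effect.

For fixed $D$, there are polynomially many dictionary points, candidates, cells, blocks and net points. Every step therefore takes polynomial time. ∎

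**Proof of Theorem 3.3.** We may assume $n\le m$ and $K\bar\lambda\le1$. Ignore latent coordinates that contribute no intensity, and let $\bar z_k$ be the supremum of $z_k$ on $\operatorname{supp}\pi$. Put
$$y_k=\frac{z_k}{K\bar z_k},\qquad\vartheta_{ik}=K\bar z_k\theta_{ik}\in[0,1],\qquad y_0=1-\sum_{k\ge1}y_k,\qquad\vartheta_{i0}=0 .$$
Then $y$ is a probability vector and $\lambda_i(z)=\sum_ky_k\vartheta_{ik}$.

Let $J=\lceil5/\gamma\rceil$. For $\mathbf k\in\{0,\dots,K\}^J$ define
$$p_i^{(\mathbf k)}=\sum_{l=1}^J\frac{(-1)^{l-1}}{l!}\,\vartheta_{ik_1}\cdots\vartheta_{ik_l}.$$
The terms alternate in sign and decrease in size, so $p_i^{(\mathbf k)}\in[0,1]$. Averaging with the weights $y_{k_1}\cdots y_{k_J}$ gives the Taylor polynomial of degree $J$ of $1-e^{-\lambda_i(z)}$. Its error is at most $\bar\lambda^{J+1}\le m^{-5}$. So the whole training sample is within total variation $m^{-3}$ of a sample from a model of the form in Condition 2.1, with $D=(K+1)^J$.

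It remains to bound $N$. Data processing from Poisson counts, followed by the reverse triangle inequality, gives
$$d(p(z),p(z'))\le\sum_i\Big(\sqrt{\lambda_i(z)}-\sqrt{\lambda_i(z')}\Big)^2\le\sum_k\Big(\sum_i\theta_{ik}\Big)\Big(\sqrt{z_k}-\sqrt{z_k'}\Big)^2 .$$
The vector with entries $(z_k\sum_i\theta_{ik})^{1/2}$ has squared norm $\sum_i\lambda_i(z)\le2s$. Hence $Cs^{K/2}$ balls of $\sqrt d$-radius $1/2$ cover the original mean vectors. The Taylor approximation moves each of them by less than $1/2$. So we may take $N\le Cs^{K/2}$, and Theorem 3.2 applies. ∎

### M.6 Proofs of Theorems 3.1 and 3.4

**Upper bound in Theorem 3.1.** We bound the metric entropy by local moment matching, as in Ghosal and van der Vaart (2001). In this proof $L=L_{m,n}$ and $\eta=e^{-3L}$. Rescale so that $\theta_{ik}\in[0,1]$ and $z_k\in[0,\bar\lambda]$. Given $z$, the hyperedge is a union of $K$ independent sets. The $k$th has inclusion probabilities $p_i=1-e^{-\theta_{ik}z_k}$, whose sum is at most $s$.

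Fix $k$, and write $z_k=e^y$ and $\lambda_i=\theta_{ik}e^y$. Replace $y$ by $y+\zeta$, with complex $|\zeta|\le1/(4\sqrt s)$. The probabilities change by $u_i$, where $|u_i|\le2|\zeta|\lambda_ie^{-2\lambda_i/3}$. Hence $|u_i|^2\le C|\zeta|^2p_i\cdot p_i(1-p_i)$, so $\Phi_p(u)\le C$.

By Lemma M.1(a) and Cauchy's estimate, on each admissible $y$-interval of length $1/(8\sqrt s)$ the law of the $k$th set is within $\eta$ of a polynomial in $y$ of degree $O(L)$. If $z_k\le\eta/n$, the set is empty except with probability $\eta$. The remaining values of $y$ need $O(\sqrt sL)$ intervals.

The law of a union is a multilinear function of norm one of the $K$ laws. For fixed node embeddings, all the $Q_{p(z)}$ are therefore within $C\eta$ of a space of dimension $r=O(s^{K/2}L^{2K})$. By Carathéodory's theorem, $P$ is within $C\eta$ of a mixture with $r+1$ atoms. Round the node embeddings, atoms and weights to precision $e^{-CL}$. This gives a $C\eta$-net $\mathcal N$ of $\mathcal P(s,\bar\lambda)$ with $\log|\mathcal N|\le C(n+r)L$.

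Mix each net element with the uniform distribution, giving the latter weight $\eta$. For $a\ge0$ and $b>0$ we have $a\log(a/b)\le(a-b)_+(1+\log_+(a/b))$. Thus some $Q\in\mathcal N$ satisfies
$$d_{\rm KL}(P\,\|\,Q)\le C\eta(n+L)\le C/m.$$
Put the uniform prior on $\mathcal N$, and average the posterior predictive distributions after $0,\dots,m$ observations (Yang and Barron 1999). By the chain rule and convexity, this estimator has risk at most $C/m+\log|\mathcal N|/(m+1)$. ∎

**Lower bound in Theorem 3.1.** Put $\bar p=s/(4n)$. All inclusion probabilities below lie in $[\bar p,2\bar p]$, so all intensities lie in $[s/(4n),s/n]$.

*The term $n$.* Take $\pi$ to be a point mass and $p_i=\bar p(1+\xi\omega_i)$, where $\omega\in\{0,1\}^n$ and $\xi=c_1\min(1,\sqrt{n/m})/\sqrt s$. By the Varshamov–Gilbert bound there are $e^{c_0n}$ vectors $\omega$ at mutual Hamming distance at least $n/8$.

Any two of them differ in the same direction on some $k\ge n/16$ nodes. The number of incidences on these nodes is binomial, with parameter $\bar p$ or $\bar p(1+\xi)$. For $p$ between these values and $j=\lfloor(k-1)\bar p\rfloor$, Stirling's formula gives
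$$\frac{d}{dp}\Pr(\mathrm{Bin}(k,p)>j)=k\Pr(\mathrm{Bin}(k-1,p)=j)\ge c_0k/\sqrt s .$$
The two laws are thus at total variation distance at least $c_0\xi\sqrt s$. The Kullback–Leibler divergence between their samples is at most $Cm\xi^2s\le Cc_1^2n$. For small $c_1$, Fano's inequality gives the bound $c_0\min(1,\sqrt{n/m})$. For bounded $n$, use two hypotheses instead.

*A reduction to discrete distributions.* Suppose the class contains all mixtures of laws $Q_1,\dots,Q_J$, with $J\ge2$. Suppose also that some decoder recovers $j$ from one draw of $Q_j$ with probability at least $3/4$, for every $j$. Pushing forward by the decoder gives $\|\sum_ja_jQ_j\|\ge\|a\|_1/2$.

Projecting an estimate of the mixture onto this family therefore estimates the weights, with error at most four times as large. The data can be simulated from $m$ direct draws of $j$. The classical minimax $\ell_1$ risk for a distribution on $J$ points then gives the lower bound
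$$c_0\min\big(1,\sqrt{J/m}\big).\tag{15}$$

*The term $s^{K/2}$.* We may assume that $s$ exceeds a large constant, since otherwise the term $n$ dominates up to a constant. Divide the nodes into $K$ nearly equal groups, and let $z_k$ control the common inclusion probability of group $k$. Let each of these probabilities range over a grid in $[\bar p,2\bar p]$ with spacing $C\bar p/\sqrt s$.

By Chebyshev's inequality, the $K$ group counts identify the grid point with probability at least $3/4$. There are $J\ge c_0s^{K/2}$ grid points, so (15) completes the proof. ∎

**Proof of Theorem 3.4.** The count below is the one familiar from shallow levels in hyperplane arrangements (Clarkson and Shor 1989). Put $n_0=\lfloor n/K\rfloor$, $s_0=\lfloor s/(2K)\rfloor$ and $M=4\log(4n)$.

Assign to each of $\lfloor K/2\rfloor$ disjoint pairs of latent coordinates its own group of $n_0$ nodes, numbered $1,\dots,n_0$. For half-integers $\alpha<\beta$ in $[\frac12,n_0+\frac12]$, give node $i$ of the group the score
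$$M(i-\alpha)(\beta-i)=-Mi^2+Mi(\alpha+\beta)-M\alpha\beta .$$
This is affine in the latent pair $(\alpha+\beta,\alpha\beta)$, and it is positive exactly on the interval $(\alpha,\beta)$. There are at least $s_0n_0/2$ nonempty intervals with at most $s_0$ nodes.

If $K$ is odd, use one more group with scores $M(\beta-i)$. This selects any one of $s_0$ prefixes of length at most $s_0$. Give all remaining nodes the score $-M$.

Every score has absolute value between $M/4$ and $Mn^2$. The hyperedge therefore equals the selected set with probability at least $1-ne^{-M/4}=3/4$. Its expected size is at most $Ks_0+1/4\le s$. There are $J\ge c_0n^{\lfloor K/2\rfloor}s^{\lceil K/2\rceil}$ selectable sets, and allowing the empty set ensures $J\ge2$. The claim follows from (15). ∎
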